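# Approximating the Kronecker-weighted Moreau–Yosida regularization of unitarily invariant norms with polylogarithmically many SVDs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under the trace inner product, the proximal mapping of a unitarily invariant norm, such as the Ky Fan $k$-norm, costs one singular value decomposition (SVD) and one vector problem. A weighted inner product destroys this reduction, and the usual iterative bounds grow polynomially with the condition number of the weights or with the dimension. We show that, for Kronecker weights and every unitarily invariant norm on $\mathbb R^{n\times m}$, a point attaining the Moreau–Yosida regularization within a factor $1+\varepsilon$ can be computed with $O(L^7(L+\varepsilon^{-2}))$ SVDs, where $L=\log_2(n+m)$. The bound depends on neither the weights nor the norm. We assume exact arithmetic and access to values and subgradients of the underlying vector norm and its dual. The same bound holds for minimizing $g(X)+h(AXB-C)$, with square $A,B$ and any two such norms $g,h$. The main tool is a first-order method over unitarily invariant balls, for linear maps controlled in both the spectral and the nuclear norm, whose rate depends only polylogarithmically on the dimension.

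## 1. Introduction

Let $\mathbb E=\mathbb R^{n\times m}$ with $n\le m$. Let $Q$ be a self-adjoint positive definite operator on $\mathbb E$, and put $\|X\|_Q^2=\langle X,QX\rangle$. The weighted Moreau–Yosida regularization of a closed proper convex function $f$ is

$$\chi_f^Q(G)=\min_X\Big\{f(X)+\tfrac12\|X-G\|_Q^2\Big\}.\tag{1}$$

We write $P_f^Q(G)$ for the minimizer.

When $Q=I$ and $f$ is unitarily invariant, one SVD reduces (1) to a vector problem. Wu, Ding, Sun and Toh [20] solved this vector problem for the Ky Fan $k$-norm $\|X\|_{(k)}=\sigma_1(X)+\dots+\sigma_k(X)$ and for the indicator of its ball. Their purpose was to solve large matrix optimization problems without semidefinite lifting. They closed by asking about weighted $k$-norms $\sum_iw_i\sigma_i$ and about weighted inner products. For the standard inner product, weighted $k$-norms now have fast exact algorithms [4, 23].

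This paper addresses both questions together, for matrices. The principal weights are those of Kronecker form, $Q(X)=Q_1XQ_2$. They lead to the problem

$$\min_X\ F(X):=g(X)+\frac1p\,h(AXB-C)^p,\qquad p\in\{1,2\},\tag{2}$$

where $g,h$ are unitarily invariant norms, $A\in\mathbb R^{n\times n}$ and $B\in\mathbb R^{m\times m}$. For example, multivariate regression with a Ky Fan norm penalty [22] takes this form after a QR factorization.

With a rank constraint in place of $g$ and a Frobenius loss, there is a closed form [8]. For two norms, Yu and Schuurmans [21] reduce (2) to a vector problem under compatibility and simultaneous diagonalization assumptions. Deng, Li and Zhang [5] extend that reduction and show that it can fail without simultaneous diagonalization. In general one must iterate, and the standard bounds are as follows.

Accelerated proximal gradient methods [14] use $O(\sqrt\kappa)$ SVDs for each constant-factor reduction of the error in (1), where $\kappa$ is the condition number of $Q$. Euclidean saddle point bounds involve the product of the Frobenius radii of the unit ball and its dual. For the Ky Fan $k$-norm this product is

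$$\max\{\sqrt k,\sqrt{n/k}\}\ge n^{1/4}.$$

Mirror methods [12] that measure distances in the norm itself also meet an obstruction. The Ky Fan ball and its dual contain isometric cubes of dimensions $\lfloor n/k\rfloor$ and $k$. A function on an $r$-dimensional cube that is $1$-strongly convex for the maximum norm varies by at least $r/2$ [17].

The closest earlier results that avoid such factors concern the $\ell_\infty$ and $\ell_1$ norms in network flows [9, 16]. There a linear preconditioner is combined with a first-order method, and one of the two balls admits a good regularizer. For an intermediate Ky Fan norm, neither ball does.

Our method writes every primal and dual iterate as a sum of $O(\log n)$ pieces, ordered from concentrated to flat. The pieces are computed in that order. When a piece is chosen, the concentrated part of the opposing iterate is already known, and the unknown part is small in the spectral norm. An entropy regularizer can absorb exactly this kind of error. In this way we

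- minimize a unitarily invariant norm of an affine map over a unitarily invariant ball at the rate $O(\rho L^{3/2}/\sqrt T)$, where $\rho$ combines the spectral and nuclear operator norms of the map, the comparison constant of the two norms, and the size of the offset (Theorem 3.1);
- solve (2) within a factor $1+\varepsilon$ with $O(L^7(L+\varepsilon^{-2}))$ SVDs, for all data and all pairs of unitarily invariant norms (Theorem 4.1);
- extend this to weights and linear constraints whose resolvents are bounded in those two operator norms, and show that deterministic oracle methods must depend polynomially on that bound (Theorem 4.2 and Proposition 4.1).

We know of no earlier bound for general Kronecker weights and Ky Fan norms that is free of both $\kappa$ and polynomial factors in the dimension.

Several ingredients are borrowed: capped matrix entropy [18], learning with forecasts [15], solving games by regret minimization [7], composition of regret minimizers [6], and radial rescaling in place of projection [11]. What is new is the ordering of the pieces, with the resulting self-dual estimate in Proposition 3.1, and its combination with a splitting of the weights into $O(L)$ scales.

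Section 2 collects preliminaries. Section 3 develops the first-order method, section 4 applies it to weighted problems, and section 5 concludes.

**Notation.** Throughout, $L=\log_2(n+m)$ and $0<\varepsilon\le1$. All implied constants are absolute. The spectral, nuclear and Frobenius norms are $\|\cdot\|_2$, $\|\cdot\|_*$ and $\|\cdot\|_F$. A unitarily invariant norm and its symmetric vector norm on $\mathbb R^n$ share the same letter $g$, and $g^\circ$ is the dual norm. The vector $e^k$ has $k$ leading ones followed by zeros, and $\varphi_g(k)=g(e^k)$. The unit ball dual to the Ky Fan $k$-norm is

$$\mathcal D_k=\{Z:\|Z\|_2\le1,\ \|Z\|_*\le k\}.$$

For a linear map $\mathcal A$ on $\mathbb E$, let $\alpha(\mathcal A)$ be the larger of its operator norms on $(\mathbb E,\|\cdot\|_2)$ and on $(\mathbb E,\|\cdot\|_*)$. By duality, $\alpha(\mathcal A^*)=\alpha(\mathcal A)$.

We work in exact real arithmetic, including elementary functions and SVDs. A norm is accessed only through values and subgradients of its vector norm and of the dual vector norm. For weighted $k$-norms these cost $O(n)$ operations at sorted vectors, by the formulas in [20, section 5].

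## 2. Preliminaries

We use the Ky Fan dominance theorem [1, Chapter IV]: if $\|X\|_{(k)}\le\|Y\|_{(k)}$ for all $k$, then $g(X)\le g(Y)$ for every unitarily invariant norm $g$. The first lemma collects standard consequences. Part (c) is the matrix form of the Calderón–Mityagin interpolation theorem [2].

**Lemma 2.1.** *Let $g$ be a unitarily invariant norm.*

*(a) We have $\varphi_g(k)\varphi_{g^\circ}(k)=k$, and $\varphi_g(k)\le2\varphi_g(l)$ whenever $k\le2l$. Also $\varphi_g(1)\|X\|_2\le g(X)\le\varphi_g(1)\|X\|_*$.*

*(b) If $a\in\mathbb R^n_+$, $x=\sum_ka_ke^k$ and $Z_k\in\mathcal D_k$, then*

$$g\Big(\sum_ka_kZ_k\Big)\le g(x),\qquad \varphi_g(l)\sum_{k\ge l}a_k\le g(x)\quad(1\le l\le n).$$

*(c) For every linear map $\mathcal A$, $g(\mathcal AX)\le\alpha(\mathcal A)g(X)$.*

*Proof.* (a) The vector $\sigma(X)$ weakly majorizes $(\|X\|_{(k)}/k)e^k$. Hence

$$\varphi_{g^\circ}(k)=\max_{g(X)\le1}\|X\|_{(k)}=k/\varphi_g(k).$$

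The other assertions follow from monotonicity and the triangle inequality.

(b) For each $r$ we have $\|\sum_ka_kZ_k\|_{(r)}\le\sum_ka_k\min\{k,r\}=\|x\|_{(r)}$. The second inequality follows from $x\ge(\sum_{k\ge l}a_k)e^l$.

(c) Truncating the singular values at $\sigma_k(X)$ gives $X=X_1+X_2$ with $\|X_1\|_*+k\|X_2\|_2=\|X\|_{(k)}$. Therefore

$$\|\mathcal AX\|_{(k)}\le\|\mathcal AX_1\|_*+k\|\mathcal AX_2\|_2\le\alpha(\mathcal A)\|X\|_{(k)}.\qquad\square$$

For a set $\Omega$ of matrix positions, let $\mathcal P_\Omega$ keep the entries in $\Omega$ and set the others to zero. Call $\Omega$ a *staircase* if its row sections are totally ordered by inclusion. Part (b) below is the classical bound for triangular truncation [10].

**Lemma 2.2.**

*(a) If $\Omega$ is a union of rectangles with pairwise disjoint row sets and pairwise disjoint column sets, then $\alpha(\mathcal P_\Omega)\le1$.*

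*(b) If $\Omega$ is a staircase, then $\alpha(\mathcal P_\Omega)\le L$.*

*(c) If $\|\mathcal AX\|_F\le c\|X\|_F$ for all $X$, then $\alpha(\mathcal A)\le c\sqrt n$.*

*Proof.* Since $\mathcal P_\Omega$ is self-adjoint, it suffices to consider the spectral norm in (a) and (b). In (a), $\|\mathcal P_\Omega X\|_2$ is the largest spectral norm of the retained submatrices.

In (b), permute rows and columns so that row $i$ keeps its first $c_i$ entries, with $c_1\ge\dots\ge c_n$. For a middle row $i$, remove the rectangle $[1,i]\times[1,c_i]$. Two staircases remain. They have disjoint rows and disjoint columns, and each has at most $n/2$ rows. Recursion partitions $\Omega$ into at most $1+\lfloor\log_2n\rfloor\le L$ sets of type (a).

For (c), apply $\|X\|_2\le\|X\|_F\le\sqrt n\|X\|_2$ to $\mathcal A$ and to $\mathcal A^*$. $\square$

We next define an entropic counterpart of the projector onto $\mathcal D_k$, following [18]. Given a thin SVD $S=U\operatorname{Diag}(\sigma)V^T$, put $w(\lambda)=\min\{1,ce^\lambda\}$. Here $c>0$ is determined by

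$$\sum_{i=1}^n\big(w(\sigma_i)+w(-\sigma_i)\big)+(m-n)w(0)=k.$$

Set

$$\Pi_k(S)=U\operatorname{Diag}\big(w(\sigma_i)-w(-\sigma_i)\big)V^T.$$

The equation for $c$ is piecewise linear with sorted breakpoints, so it is solved exactly in $O(n)$ operations. The next lemma is the forecast bound of [15] for this mapping.

**Lemma 2.3.** *We have $\Pi_k(S)\in\mathcal D_k$. Suppose that $\|G_t-\widehat G_t\|_2\le\delta$ for $t=1,\dots,T$. Put*

$$S_t=G_1+\dots+G_t,\qquad \eta=\delta^{-1}\sqrt{2\ln(n+m)/T},\qquad Z_t=\Pi_k\big(\eta(S_{t-1}+\widehat G_t)\big).$$

*Then*

$$\|S_T\|_{(k)}-\sum_t\langle G_t,Z_t\rangle\le k\delta\sqrt{2T\ln(n+m)}.$$

*Proof.* Write $\widetilde S=\begin{pmatrix}0&S\\S^T&0\end{pmatrix}$ and define

$$\Phi(S)=\max\{\langle W,\widetilde S\rangle-\operatorname{Tr}W\ln W:\ 0\preceq W\preceq I,\ \operatorname{Tr}W=k\}.$$

The sum of the $k$ largest eigenvalues of $\widetilde S$ is $\|S\|_{(k)}$. Hence $\Phi(S)\ge\|S\|_{(k)}$, while $\Phi(0)\le k\ln(n+m)$.

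Diagonalization and the scalar optimality conditions show that the maximizer is $W=w(\widetilde S)\succ0$. For every $E\in\mathbb E$,

$$\langle\Pi_k(S),E\rangle=\langle W,\widetilde E\rangle\le\|E\|_{(k)}.$$

Thus $\Pi_k(S)$ belongs to $\mathcal D_k$ and is a subgradient of $\Phi$ at $S$.

By optimality of $W$, the objective at any feasible $W'$ is at most $\Phi(S)-\operatorname{Tr}W'(\ln W'-\ln W)$. The quantum Pinsker inequality [19], applied to $W'/k$ and $W/k$, says that the last trace is at least $\|W'-W\|_*^2/(2k)$. Consequently,

$$\Phi(S+E)\le\Phi(S)+\langle\Pi_k(S),E\rangle+\tfrac k2\|E\|_2^2.$$

Apply this inequality, and then the subgradient inequality, at $\eta(S_{t-1}+\widehat G_t)$. This gives

$$\Phi(\eta S_t)\le\Phi(\eta S_{t-1})+\eta\langle Z_t,G_t\rangle+\tfrac k2\eta^2\delta^2.$$

Summing over $t$ and dividing by $\eta$ proves the lemma. $\square$

Finally, we recall two regret bounds. *Regret* is the total gain of the best fixed decision minus the total gain obtained. Both bounds hold for arbitrary sequences of $T$ gains.

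- **(R1)** For gain vectors in $[-R,R]^{n+1}$, choose probabilities proportional to the exponentials of $R^{-1}\sqrt{2\ln(n+1)/T}$ times the past cumulative gains. The regret against any fixed probability vector is at most $R\sqrt{2T\ln(n+1)}$ [3, Theorem 2.2].
- **(R2)** For concave gains on $[0,1]$ with supergradients bounded by $R$, projected supergradient ascent with step $1/(R\sqrt T)$ has regret at most $R\sqrt T$ [24].

## 3. Minimization over unitarily invariant balls

We first construct a player whose decisions lie in the unit ball of a given norm. We then let such players compete.

### 3.1. A player that moves level by level

Let $d=\lfloor\log_2n\rfloor$ and $\Lambda=2(d+1)\le2L$. For $s=0,\dots,d$, let

$$K_s=\{k\le n:2^s\le k<2^{s+1}\}.$$

The player has parameters $M>0$ and $T$. It stores the sum $S$ of its past gain matrices. It also runs (R1) on the indices $0,\dots,n$ with $R=2\Lambda M$. Let $\eta_s$ be the step size of Lemma 2.3 for $\delta=M/\varphi_{g^\circ}(2^s)$.

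**Algorithm 1.** *One round of the player for the unit ball of $g$.*

**Step 0 (Profile).** Take the probability vector $\pi$ from (R1). For $k=1,\dots,n$, set $b_k=\Lambda\pi_k/\varphi_g(k)$. Put
$$x=\sum_kb_ke^k,\qquad\gamma=g(x),\qquad a=b/\max\{1,\gamma\}.$$

**Step 1 (Levels).** For $s=0,\dots,d$ in turn, receive a forecast $\widehat G^s$ and announce
$$X^s=\sum_{k\in K_s}a_kZ_k,\qquad Z_k=\Pi_k\big(\eta_s(S+\widehat G^s)\big).$$
The decision of the round is $X=\sum_sX^s$.

**Step 2 (Update).** Receive the gain matrix $G$ and add it to $S$. Choose $\xi\in\partial g(x)$. Set $\lambda=\max\{\langle G,X\rangle,0\}$ if $\gamma>1$, and $\lambda=0$ otherwise. Put
$$u_k=\langle G,Z_k\rangle,\qquad\tilde u_k=u_k-\lambda\langle\xi,e^k\rangle.$$
Give (R1) the gain $0$ at index $0$ and the gain $\Lambda\tilde u_k/\varphi_g(k)$ at index $k\ge1$.

All $Z_k$ with $k\in K_s$ have the same singular vectors, so they need not be formed separately. A round costs at most $L$ SVDs, $O(Ln^2m)$ further operations, and one value and subgradient of $g$.

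The following proposition is the key to the paper. Its conclusion (3) for a norm has the same form as its hypothesis (4) for the dual norm.

**Proposition 3.1.** *In every round,*

$$g(X)\le1,\qquad\Big\|X-\sum_{r<s}X^r\Big\|_2\le\frac1{\varphi_g(2^s)}\quad(0\le s\le d).\tag{3}$$

*If in every round*

$$g^\circ(G)\le M,\qquad\|G-\widehat G^s\|_2\le\frac M{\varphi_{g^\circ}(2^s)}\quad(0\le s\le d),\tag{4}$$

*then*

$$g^\circ\Big(\sum_{t=1}^TG_t\Big)-\sum_{t=1}^T\langle G_t,X_t\rangle\le9ML^{3/2}\sqrt T.\tag{5}$$

*Proof.* Since $g(\sum_ka_ke^k)\le1$ and $\|Z_k\|_2\le1$, assertion (3) follows from Lemma 2.1(b).

Let $S_T=\sum_tG_t$. Choose a nonnegative nonincreasing vector $x^*$ with $g(x^*)\le1$ and $\langle x^*,\sigma(S_T)\rangle=g^\circ(S_T)$. Write $x^*=\sum_ka_k^*e^k$ with $a^*\ge0$. Then

$$g^\circ(S_T)=\sum_ka_k^*\|S_T\|_{(k)},\qquad\varphi_g(2^s)\sum_{k\in K_s}a_k^*\le1.\tag{6}$$

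We bound the errors of the matrices $Z_k$ and of the profile $a$ separately.

For $k\in K_s$, Lemma 2.1(a) gives $k/\varphi_{g^\circ}(2^s)\le2\varphi_g(2^s)$. Multiply the bound of Lemma 2.3 by $a_k^*$ and sum over $k$. By (6),

$$g^\circ(S_T)-\sum_t\langle u_t,a^*\rangle\le\Lambda M\sqrt{2T\ln(n+m)}.\tag{7}$$

In each round $\langle u,a\rangle=\langle G,X\rangle$, and we claim that

$$\langle u,a^*-a\rangle\le\langle\tilde u,a^*-b\rangle.\tag{8}$$

If $\gamma\le1$, the two sides are equal. If $\gamma>1$, then $\langle\xi,x^*\rangle\le1$ and $\langle\xi,x\rangle=\gamma$. Since $\lambda\ge0$ and $\langle u,a\rangle-\lambda\le0$, we obtain

$$\langle\tilde u,a^*\rangle\ge\langle u,a^*\rangle-\lambda,\qquad
\langle\tilde u,b\rangle=\gamma(\langle u,a\rangle-\lambda)\le\langle u,a\rangle-\lambda.$$

This proves (8).

By (6) and Lemma 2.1(a), $\sum_ka_k^*\varphi_g(k)\le\Lambda$. The numbers $a_k^*\varphi_g(k)/\Lambda$ therefore extend to a probability vector on $\{0,\dots,n\}$. Moreover,

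$$|u_k|\le M\varphi_g(k),\qquad\lambda\le M,\qquad|\langle\xi,e^k\rangle|\le\varphi_g(k).$$

So the gains given to (R1) have absolute value at most $2\Lambda M$. From (8) and (R1),

$$\sum_t\langle u_t,a^*\rangle-\sum_t\langle G_t,X_t\rangle\le2\Lambda M\sqrt{2T\ln(n+1)}.$$

Adding (7) gives (5). $\square$

### 3.2. The first-order method

Let $h_1,\dots,h_{N_1}$ and $g_1,\dots,g_{N_2}$ be unitarily invariant norms. Let $\theta_i:[0,\infty)\to\mathbb R$ be convex, nondecreasing and $1$-Lipschitz. Consider

$$\min\ \Psi(X_1,\dots,X_{N_2}):=\sum_i\theta_i\Big(h_i\Big(B_i+\sum_j\mathcal A_{ij}X_j\Big)\Big)
\quad\text{s.t.}\quad g_j(X_j)\le1\ \text{ for all }j.\tag{9}$$

Assume that we know numbers $\rho_{ij}>0$ with

$$\alpha(\mathcal A_{ij})\,h_i(X)\le\rho_{ij}\,g_j(X)\qquad\text{for all }X.\tag{10}$$

Put

$$M_i=h_i(B_i)+\sum_j\rho_{ij},\qquad M_j'=\sum_i\rho_{ij},\qquad\rho=\sum_iM_i,$$

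and define $\theta_i^*(\mu)=\max_{0\le u\le M_i}\{\mu u-\theta_i(u)\}$.

**Algorithm 2.** *Solving (9).*

**Step 0 (Initialization).** Create a player $X_j$ for the unit ball of $g_j$, with parameter $M_j'$. Create a player $Y_i$ for the unit ball of $h_i^\circ$, with parameter $M_i$. Choose $\mu_i\in[0,1]$. Perform Steps 1 and 2 for $T$ rounds.

**Step 1 (Levels).** All players choose their profiles. For $s=0,\dots,d$ in turn, give $X_j$ and $Y_i$ the respective forecasts
$$-\sum_i\mu_i\mathcal A_{ij}^*\sum_{r<s}Y_i^r,\qquad B_i+\sum_j\mathcal A_{ij}\sum_{r<s}X_j^r,$$
and collect their pieces of level $s$.

**Step 2 (Update).** Give $X_j$ the gain $-\sum_i\mu_i\mathcal A_{ij}^*Y_i$. Give $Y_i$ the gain $R_i=B_i+\sum_j\mathcal A_{ij}X_j$. Update $\mu_i$ by (R2), with $R=2M_i$, for the gain $\mu\mapsto\mu\langle Y_i,R_i\rangle-\theta_i^*(\mu)$.

**Step 3.** Output the averages $\bar X_j$ over the $T$ rounds.

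**Theorem 3.1.** *Under (10), the output of Algorithm 2 is feasible for (9), and*

$$\Psi(\bar X)\le\min\Psi+\frac{20\rho L^{3/2}}{\sqrt T}.$$

*A round uses at most $(N_1+N_2)L$ SVDs and at most $L$ applications of each $\mathcal A_{ij}$ and $\mathcal A_{ij}^*$. It also uses one value and subgradient of each $g_j$, $h_i^\circ$ and $\theta_i^*$.*

*Proof.* Feasibility follows from (3). The counts follow by applying each linear map once to each piece.

We verify (4) for all players. Lemma 2.1(c) and (10) give $h_i(\mathcal A_{ij}X)\le\rho_{ij}g_j(X)$. Thus $h_i(R_i)\le M_i$. By duality, the gain of $X_j$ has $g_j^\circ$-norm at most $M_j'$.

Let $k=2^s$. By (10), $\alpha(\mathcal A_{ij})\varphi_{h_i}(k)\le\rho_{ij}\varphi_{g_j}(k)$. By (3), the forecast error of $Y_i$ at level $s$ has spectral norm at most

$$\sum_j\frac{\alpha(\mathcal A_{ij})}{\varphi_{g_j}(k)}\le\frac{M_i}{\varphi_{h_i}(k)}.$$

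The forecast error of $X_j$ has spectral norm at most

$$\sum_i\frac{\alpha(\mathcal A_{ij})}{\varphi_{h_i^\circ}(k)}
=\sum_i\frac{\alpha(\mathcal A_{ij})\varphi_{h_i}(k)}k
\le\frac{M_j'\varphi_{g_j}(k)}k=\frac{M_j'}{\varphi_{g_j^\circ}(k)}.$$

Hence (5) holds for every player.

Let $v$ be the average over the rounds of $\sum_i[\mu_i\langle Y_i,R_i\rangle-\theta_i^*(\mu_i)]$. Since $\theta_i$ has subgradients in $[0,1]$,

$$\theta_i(u)=\max_{0\le\mu\le1}\{\mu u-\theta_i^*(\mu)\}\qquad(0\le u\le M_i).\tag{11}$$

Compare the players $X_j$ with an optimal solution of (9). By (5), (11), $\mu_i\ge0$ and $h_i^\circ(Y_i)\le1$,

$$v\le\min\Psi+\frac{9L^{3/2}}{\sqrt T}\sum_jM_j'.$$

For the opposite bound, fix $\nu_i\in[0,1]$. The function $\theta_i^*$ is $M_i$-Lipschitz, so (R2) applies to $\mu_i$. Combining it with (5) for $Y_i$ gives

$$v\ge\sum_i\big[\nu_ih_i(\bar R_i)-\theta_i^*(\nu_i)\big]-\frac{9L^{3/2}+2}{\sqrt T}\sum_iM_i,$$

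where $\bar R_i=B_i+\sum_j\mathcal A_{ij}\bar X_j$. By (11), the maximum of the first sum over $\nu$ is $\Psi(\bar X)$. Since $\sum_jM_j'\le\rho$, the theorem follows. $\square$

**Remark 3.1.** Suppose that $\alpha(\mathcal A)\le1$ and $g(B)\le1$. Then $\min\{g(\mathcal AX-B):g(X)\le1\}$ is solved within $\varepsilon$ by $O(L^4\varepsilon^{-2})$ SVDs and applications of $\mathcal A,\mathcal A^*$. The bound is uniform over all unitarily invariant norms, and in particular over the index $k$ of the Ky Fan norm.

## 4. The weighted Moreau–Yosida regularization

We consider the following extension of (2), where $\mathcal W$ is a linear map, $\mathcal K$ is a subspace and $p\in\{1,2\}$:

$$F^*=\min\Big\{F(X)=g(X)+\frac1p\,h(\mathcal WX-C)^p:\ X\in X_0+\mathcal K\Big\}.\tag{12}$$

### 4.1. From additive to relative accuracy

A *$(\rho,N)$-splitting* for $(g,h)$ consists of at most $N$ linear maps $\mathcal S_j:\mathbb E\to\mathcal K$, and norms $g_j=\max\{\beta_jg,\beta_j'h\}$ with $\beta_j,\beta_j'\ge0$, having two properties.

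- **(S1)** Every $D\in\mathcal K$ with $g(D)\le1$ and $h(\mathcal WD)\le1$ can be written as $D=\sum_j\mathcal S_jH_j$ with $g_j(H_j)\le1$.
- **(S2)** There are numbers $\rho_j>0$ with $\sum_j\rho_j\le\rho$ such that $\alpha(\mathcal S_j)g+\alpha(\mathcal W\mathcal S_j)h\le\rho_jg_j$.

Both properties are unchanged when $(h,\mathcal W)$ is replaced by $(ch,\mathcal W/c)$. When constructing a splitting, we may therefore assume that $\varphi_g(1)=\varphi_h(1)$. Lemma 2.1(a) then gives

$$g/n\le h\le ng.\tag{13}$$

**Lemma 4.1.** *Suppose that a $(\rho,N)$-splitting with $\rho\ge1$ is available for every pair of positive multiples of $g$ and $h$. Suppose also that $F(X_0)\le\Gamma F^*$ for a known $\Gamma\ge2$. Then a feasible $X$ with $F(X)\le(1+\varepsilon)F^*$ can be computed with*

$$O\big(\rho^2NL^4(\log\Gamma+\varepsilon^{-2})\big)$$

*SVDs and applications of $\mathcal W$, of $\mathcal S_j$ and $\mathcal W\mathcal S_j$, and of the adjoints of the latter two.*

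*Proof.* We first describe one stage. Let $X'$ be feasible, let $\Delta=F(X')$, and let $0<\delta\le1$. If $\Delta=0$, we stop. Otherwise put

$$\tilde g=\frac g{2\Delta},\qquad\tilde h=\frac h{2(p\Delta)^{1/p}}.$$

For a minimizer $X^*$, the difference $D=X^*-X'$ satisfies $\tilde g(D)\le1$ and $\tilde h(\mathcal WD)\le1$.

Let $\theta_1(u)=u/4$. Let $\theta_2(u)=2^{p-3}u^p$ on $[0,1]$, continued by its tangent for $u\ge1$. Both functions are $1$-Lipschitz. Define

$$\widetilde F(X)=8\Delta\big[\theta_1(\tilde g(X))+\theta_2(\tilde h(\mathcal WX-C))\big].$$

Then $\widetilde F\le F$. Equality holds wherever $\widetilde F\le2\Delta$, because the argument of $\theta_2$ is then at most $1$.

Take a splitting for $(\tilde g,\tilde h)$ and substitute $X=X'+\sum_j\mathcal S_jH_j$ with $g_j(H_j)\le1$. Minimizing $\widetilde F/(8\Delta)$ is now a problem of the form (9). By (S2), its constant in Theorem 3.1 is at most $2\rho+1$. By (S1), the point $X^*$ is represented. After $O(\rho^2L^3\delta^{-2})$ rounds we obtain $X$ with $\widetilde F(X)\le F^*+\delta\Delta\le2\Delta$. Therefore

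$$F(X)\le F^*+\delta F(X').$$

Starting from $X_0$, perform $\lceil\log_2\Gamma\rceil$ stages with $\delta=1/2$. They give a value at most $3F^*$. One more stage with $\delta=\varepsilon/3$ completes the computation. Each round costs $O(NL)$ SVDs and applications. $\square$

### 4.2. Kronecker weights

By (13), only weights between $n^{-2}$ and $n^2$ need separate treatment. The remaining positions form two staircases, however widely the weights are spread.

**Theorem 4.1.** *Let $g,h$ be unitarily invariant norms on $\mathbb R^{n\times m}$ and let $p\in\{1,2\}$. Let $A\in\mathbb R^{n\times n}$, $B\in\mathbb R^{m\times m}$ and $C\in\mathbb R^{n\times m}$ be arbitrary. A matrix $X$ with $F(X)\le(1+\varepsilon)\min F$ in (2) can be computed deterministically from SVDs of $A$ and $B$ and*

$$O\big(L^7(L+\varepsilon^{-2})\big)$$

*SVDs of $n\times m$ matrices. If each of $g,h$ is a weighted Ky Fan norm or a Schatten norm, the remaining work is $O(m^3+n^2mL^7(L+\varepsilon^{-2}))$ operations.*

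*Proof.* By unitary invariance we may assume that $A=\operatorname{Diag}(a)$ and $B=\operatorname{Diag}(b)$ with $a,b\ge0$. Thus $\mathcal K=\mathbb E$ and $(\mathcal WX)_{ij}=a_ib_jX_{ij}$.

*Starting point.* Let $X_0$ minimize

$$F_0(X)=\sum_{i,j}\Big(\varphi_g(1)|X_{ij}|+\frac{\varphi_h(1)^p}p|a_ib_jX_{ij}-C_{ij}|^p\Big).$$

This can be done entry by entry in closed form. A unitarily invariant norm with $\varphi(1)=1$ lies between the largest absolute entry and the sum of the absolute entries. Hence $F_0/(nm)\le F\le nmF_0$, and we may take $\Gamma=2(nm)^2$.

*Splitting.* Assume (13). Round every positive $a_i$ and $b_j$ down to an integer power of two, and keep the zeros. Call the results $\hat a_i$ and $\hat b_j$, and let $\widehat{\mathcal W}$ multiply entry $(i,j)$ by $\hat a_i\hat b_j$. Then

$$\mathcal WX=D_1(\widehat{\mathcal W}X)D_2,$$

where $D_1,D_2$ are diagonal with entries in $[1,2]$. In particular, $h(\widehat{\mathcal W}X)\le h(\mathcal WX)$.

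Let $\mathcal P_-$ keep the positions with $\hat a_i\hat b_j<n^{-2}$, and let $\mathcal P_+$ keep those with $\hat a_i\hat b_j>n^2$. Both sets are staircases. For each power of two $\tau\in[n^{-2},n^2]$, let $\mathcal P_\tau$ keep the positions with $\hat a_i\hat b_j=\tau$. In this set, $\hat a_i$ and $\hat b_j$ determine each other, so Lemma 2.2(a) gives $\alpha(\mathcal P_\tau)\le1$.

We use the following splitting, where $\mathcal W$ is inverted only on the range of $\mathcal P_+$.

| $\mathcal S_j$ | $g_j$ | $H_j$ | $\rho_j$ |
|---|---|---|---|
| $\mathcal P_-$ | $g$ | $D$ | $L+4$ |
| $\mathcal P_\tau$ | $\max\{g,\tau h\}$ | $\mathcal P_\tau D$ | $5$ |
| $\mathcal W^{-1}\mathcal P_+$ | $h$ | $\mathcal WD$ | $L+1$ |

Clearly $D=\sum_j\mathcal S_jH_j$. If $g(D)\le1$ and $h(\mathcal WD)\le1$, then Lemma 2.1(c) gives

$$g(\mathcal P_\tau D)\le1,\qquad\tau h(\mathcal P_\tau D)=h(\mathcal P_\tau\widehat{\mathcal W}D)\le1.$$

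This proves (S1). Lemma 2.2 gives

$$\alpha(\mathcal P_\pm)\le L,\quad\alpha(\mathcal W\mathcal P_\tau)\le4\tau,\quad
\alpha(\mathcal W\mathcal P_-)\le4n^{-3/2},\quad\alpha(\mathcal W^{-1}\mathcal P_+)\le n^{-3/2}.$$

Together with (13), these bounds prove (S2) with the stated $\rho_j$.

Thus $\rho$, $N$ and $\log\Gamma$ are all $O(L)$, and Lemma 4.1 gives the SVD count. All the linear maps act entrywise. For the norms named in the theorem, the vector subgradients are explicit, which gives the operation count. $\square$

**Corollary 4.1.** *Let $Q(X)=Q_1XQ_2$, with $Q_1,Q_2$ symmetric positive definite, and let $g$ be a unitarily invariant norm.*

*(a) Within the SVD count of Theorem 4.1, one can compute $X$ with*

$$g(X)+\tfrac12\|X-G\|_Q^2\le(1+\varepsilon)\chi_g^Q(G),\qquad
\tfrac12\|X-P_g^Q(G)\|_Q^2\le\varepsilon\chi_g^Q(G).$$

*(b) Let $r>0$, and let $\kappa$ be the condition number of $Q$. With $O(\log(2+\varepsilon^{-1}\log(n\kappa)))$ times that count, one can compute $X$ with*

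$$g(X)\le(1+\varepsilon)r,\qquad\|X-G\|_Q\le(1+\varepsilon)\min_{g(Z)\le r}\|Z-G\|_Q.$$

*Proof.* (a) Apply Theorem 4.1 with $A=Q_1^{1/2}$, $B=Q_2^{1/2}$, $C=AGB$, $h=\|\cdot\|_F$ and $p=2$. The second inequality follows from strong convexity.

(b) Let $d^*$ be the minimum in the statement. If $g(G)\le(1+\varepsilon)r$, return $G$. Otherwise define $\delta>0$ by $(1+\delta)^2=1+\varepsilon$, and consider

$$F_\mu(X)=g(X)+\mu\|X-G\|_Q.$$

Its minimum is at most $r+\mu d^*$. Theorem 4.1 with $p=1$ minimizes it within a factor $1+\delta$.

Lemma 2.1(a) gives explicit constants with $c_1g\le\|\cdot\|_Q\le c_2g$ and $c_2/c_1=n\sqrt\kappa$. By the triangle inequality, $0$ minimizes $F_{1/c_2}$ and $G$ minimizes $F_{1/c_1}$. Bisection on $\log\mu$ therefore finds $\mu\le\mu'\le(1+\delta)\mu$, with approximate minimizers $Z$ and $Z'$, such that

$$g(Z)\le(1+\varepsilon)r<g(Z').$$

Both $F_\mu(Z)$ and $F_\mu(Z')$ are at most $(1+\varepsilon)(r+\mu d^*)$. Choose $t\in[0,1]$ with $tg(Z)+(1-t)g(Z')=(1+\varepsilon)r$. Then

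$$t\|Z-G\|_Q+(1-t)\|Z'-G\|_Q\le(1+\varepsilon)d^*.$$

By convexity, $X=tZ+(1-t)Z'$ has the required properties. $\square$

### 4.3. Other weights and linear constraints

We return to (12). Let $\mathcal P$ be a linear projector onto $\mathcal K\ne\{0\}$. Assume that $\mathcal W\mathcal K\subseteq\mathcal K$ and that $I+t\mathcal W$ is invertible on $\mathcal K$ for all $t\ge0$. Put

$$\mathcal R_t=\big((I+t\mathcal W)|_{\mathcal K}\big)^{-1}\mathcal P.$$

**Theorem 4.2.** *Suppose that $\alpha(\mathcal R_t)\le\bar\alpha$ for all $t\ge0$ and that $F(X_0)\le\Gamma F^*$, where $\bar\alpha$ and $\Gamma\ge2$ are known. Then (12) can be solved within a factor $1+\varepsilon$ with*

$$O\big(\bar\alpha^4L^7(\log\Gamma+\varepsilon^{-2})\big)$$

*SVDs and applications of $\mathcal W$, $\mathcal R_t$ and $\mathcal R_t^*$.*

*Proof.* The hypothesis is invariant under positive scaling of $\mathcal W$, so we may assume (13). Note that $\bar\alpha\ge\alpha(\mathcal P)\ge1$. We have $t\mathcal W\mathcal R_t=\mathcal R_0-\mathcal R_t$, and hence $\alpha(\mathcal W\mathcal R_t)\le2\bar\alpha/t$. For $D\in\mathcal K$,

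$$D-\mathcal R_tD=t\mathcal R_t\mathcal WD,\qquad
\mathcal R_tD-\mathcal R_{2t}D=\mathcal R_{2t}(D-\mathcal R_tD).\tag{14}$$

Let $t_j=2^j/n$ for $0\le j\le J=\lceil2\log_2n\rceil$, so that $t_J\ge n$. We use the following splitting.

| $\mathcal S$ | norm | $H$ | constant in (S2) |
|---|---|---|---|
| $t_0\mathcal R_{t_0}$ | $h$ | $\mathcal WD$ | $3\bar\alpha$ |
| $\mathcal R_{2t_j}$, $0\le j<J$ | $\max\{g,h/t_j\}/(2\bar\alpha)$ | $D-\mathcal R_{t_j}D$ | $4\bar\alpha^2$ |
| $\mathcal R_{t_J}$ | $g$ | $D$ | $3\bar\alpha$ |

By (14), the terms $\mathcal SH$ telescope to $D$. If $g(D)\le1$ and $h(\mathcal WD)\le1$, then

$$g(D-\mathcal R_tD)\le2\bar\alpha,\qquad h(D-\mathcal R_tD)\le t\bar\alpha.$$

This proves (S1). Property (S2) follows from (13) and the bounds on $\alpha(\mathcal R_t)$ and $\alpha(\mathcal W\mathcal R_t)$. Now apply Lemma 4.1 with $\rho=O(\bar\alpha^2L)$ and $N=O(L)$. $\square$

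**Remark 4.1.** The constant $\bar\alpha$ is at most polylogarithmic in the following cases.

(i) Let $\mathcal K=\mathbb E$, and let $\mathcal W$ multiply entrywise by nonnegative weights that are nondecreasing in each index. The level sets of the weights are staircases, so $\mathcal R_t$ is an average of staircase projectors. Thus $\bar\alpha=L$ is admissible.

(ii) Let $\mathcal K=\mathbb E$ and $\mathcal WX=AX+XB$, with $A,B$ symmetric positive semidefinite. Then $\mathcal R_tX=\int_0^\infty e^{-s}e^{-stA}Xe^{-stB}\,ds$, so $\bar\alpha=1$ is admissible.

(iii) If $\mathcal W=I$, then $\bar\alpha=\alpha(\mathcal P)$ is admissible. By Lemma 2.2, it is at most $2$ when the diagonal is prescribed. It is $O(L)$ when a band or a staircase of entries is prescribed.

A polynomial dependence on $\bar\alpha$ is necessary for deterministic methods that see the constraints only through $\mathcal R_t$. This is already so for $\mathcal W=0$ and $C=0$, where $\mathcal R_t=\mathcal P$. The proof uses a resisting oracle, as in [13].

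**Proposition 4.1.** *Let $T\ge2$, $n=4T^2+1$ and $m=2Tn$. Consider a deterministic algorithm that is given $X_0$ and accesses $\mathcal K$ only by applying its orthogonal projector $\mathcal P$. Suppose that it always returns a point of $X_0+\mathcal K$ whose spectral norm is at most twice the minimum. Then on some instance it applies $\mathcal P$ at least $T/4-1$ times. Every such instance has $\alpha(\mathcal P)\le3T$.*

*Proof.* The last assertion is Lemma 2.2(c). Consider block diagonal matrices with $n$ blocks of size $1\times2T$. Let $\mathcal U$ consist of those in which only the first block may be nonzero. Let $\mathcal V$ consist of those whose first block is zero and whose other blocks are equal. These orthogonal subspaces have dimension $2T$, and

$$\|U+V\|_2=\max\{\|U\|_F,\ \|V\|_F/(2T)\}\qquad(U\in\mathcal U,\ V\in\mathcal V).$$

For orthonormal families $u_1,\dots,u_T\in\mathcal U$ and $v_1,\dots,v_T\in\mathcal V$, let $X_0=u_1$. Let $\mathcal K$ be spanned by the orthonormal matrices

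$$w_j=\tfrac12(u_j+v_j+u_{j+1}-v_{j+1}),\qquad1\le j<T.$$

The feasible point $u_1+\sum_j2(-1)^j(1-j/T)w_j$ has $u$-coordinates $\pm1/T$, and its $v$-coordinates have absolute value at most $2$. So the minimum is at most $T^{-1/2}$. Every feasible $X$ satisfies

$$\sum_j(-1)^{j-1}\langle u_j,X\rangle=1.\tag{15}$$

Fix $u_1$ and $v_1$. At the $i$th query $Z_i$, choose $u_{i+1}$ and $v_{i+1}$ orthogonal to their predecessors and to $Z_1,\dots,Z_i$. Answer with $\sum_{j\le i}\langle w_j,Z_i\rangle w_j$. Suppose that the algorithm outputs $X$ after $q<T/4-1$ queries. Complete both families orthogonally to all queries and to $X$, which the dimension $2T$ permits.

All answers then agree with $\mathcal P$, and $\langle u_j,X\rangle=0$ for $j>q+1$. By (15), $\|X\|_2\ge(q+1)^{-1/2}>2T^{-1/2}$, a contradiction. $\square$

## 5. Conclusions

At fixed relative accuracy in the objective value, a Kronecker-weighted inner product raises the SVD count for the Moreau–Yosida regularization of a unitarily invariant norm from one to a polylogarithm of the dimension. This holds uniformly in the weights and includes all Ky Fan and weighted Ky Fan norms. We end with three limitations.

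(i) The dependence on accuracy is $\varepsilon^{-2}$, and the distance to the proximal point is controlled relative to $\chi_g^Q(G)$. Linearly convergent methods remain preferable for well conditioned weights and high accuracy. We do not know whether Theorem 3.1 holds with rate $1/T$.

(ii) The powers of $L$ have not been optimized, and rounding errors have not been analyzed. The results are complexity bounds, with no claim of practical superiority at moderate sizes.

(iii) The polylogarithmic bound does not cover arbitrary entrywise weights. For general resolvents, a gap remains between the upper bound of order $\bar\alpha^4$ and the lower bound of order $\bar\alpha$.

## References

[1] R. Bhatia, *Matrix Analysis*, Springer, 1997.

[2] A. P. Calderón, Spaces between $L^1$ and $L^\infty$ and the theorem of Marcinkiewicz, *Studia Math.* 26 (1966).

[3] N. Cesa-Bianchi and G. Lugosi, *Prediction, Learning, and Games*, Cambridge University Press, 2006.

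[4] D. Davis, An $O(n\log(n))$ algorithm for projecting onto the ordered weighted $\ell_1$ norm ball, arXiv:1505.00870.

[5] S. Deng, X. Li and Y. Zhang, Exact low-dimensional reformulations for regularized spectral approximation, arXiv:2608.27052.

[6] G. Farina, C. Kroer and T. Sandholm, Regret circuits: composability of regret minimizers, ICML 2019.

[7] Y. Freund and R. E. Schapire, Adaptive game playing using multiplicative weights, *Games Econom. Behav.* 29 (1999).

[8] S. Friedland and A. Torokhti, Generalized rank-constrained matrix approximations, *SIAM J. Matrix Anal. Appl.* 29 (2007).

[9] J. A. Kelner, Y. T. Lee, L. Orecchia and A. Sidford, An almost-linear-time algorithm for approximate max flow in undirected graphs, and its multicommodity generalizations, SODA 2014.

[10] S. Kwapień and A. Pełczyński, The main triangle projection in matrix spaces and its applications, *Studia Math.* 34 (1970).

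[11] Z. Mhammedi, Efficient projection-free online convex optimization with membership oracle, COLT 2022.

[12] A. Nemirovski, Prox-method with rate of convergence $O(1/t)$ for variational inequalities with Lipschitz continuous monotone operators and smooth convex-concave saddle point problems, *SIAM J. Optim.* 15 (2004).

[13] A. Nemirovski and D. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, 1983.

[14] Yu. Nesterov, Gradient methods for minimizing composite functions, *Math. Program.* 140 (2013).

[15] A. Rakhlin and K. Sridharan, Online learning with predictable sequences, COLT 2013.

[16] J. Sherman, Generalized preconditioning and undirected minimum-cost flow, SODA 2017.

[17] A. Sidford and K. Tian, Coordinate methods for accelerating $\ell_\infty$ regression and faster approximate maximum flow, FOCS 2018.

[18] M. K. Warmuth and D. Kuzmin, Randomized online PCA algorithms with regret bounds that are logarithmic in the dimension, *J. Mach. Learn. Res.* 9 (2008).

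[19] J. Watrous, *The Theory of Quantum Information*, Cambridge University Press, 2018.

[20] B. Wu, C. Ding, D. Sun and K.-C. Toh, On the Moreau–Yosida regularization of the vector $k$-norm related functions, *SIAM J. Optim.* 24 (2014).

[21] Y.-L. Yu and D. Schuurmans, Rank/norm regularization with closed-form solutions: application to subspace clustering, UAI 2011.

[22] M. Yuan, A. Ekici, Z. Lu and R. Monteiro, Dimension reduction and coefficient estimation in multivariate linear regression, *J. R. Stat. Soc. Ser. B* 69 (2007).

[23] X. Zeng and M. A. T. Figueiredo, The ordered weighted $\ell_1$ norm: atomic formulation, projections, and algorithms, arXiv:1409.4271.

[24] M. Zinkevich, Online convex programming and generalized infinitesimal gradient ascent, ICML 2003.
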